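# A Short Proof that ServerFilling-SRPT Is Heavy-Traffic Optimal for Finite-Variance Job Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiserver job holds several servers at once. Grosof, Scully, Harchol-Balter and Scheller-Wolf introduced the ServerFilling-SRPT policy for systems with Poisson arrivals and known job sizes, in which the number of servers $k$ and all server needs are powers of two. They bounded its mean response time against that of a resource-pooled SRPT queue, and deduced heavy-traffic optimality under a moment condition.

We give a simpler proof, based on the drift of one potential function and a tangent-line inequality. It bounds the gap in mean response time by $\frac{3(k-1)}{\lambda}\ln\frac1{1-\rho}$ at arrival rate $\lambda$ and any load $\rho<1$, improving the original bound. It yields heavy-traffic optimality whenever job sizes have finite variance. The proof also covers DivisorFilling-SRPT, for server needs dividing $k$, where the original bound needs a small correction at low load.

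## 1 Introduction

### 1.1 The multiserver-job model

In the multiserver-job (MSJ) model, each job occupies a fixed number of the $k$ servers while it runs. A scheduler should favor small jobs, but the smallest jobs may not fit together without leaving servers idle.

The ServerFilling-SRPT policy of Grosof et al. [5] resolves this conflict when $k$ and all server needs are powers of two. Their benchmark is SRPT-1, a single server with the capacity of all $k$ servers that always serves the job of least remaining size. Their main theorem [5, Theorem 4.1] states that, with Poisson arrivals of rate $\lambda$ and load $\rho<1$,

$$
E[T^{\text{SFS-}k}]-E[T^{\text{SRPT-1}}]\le \frac{(e+1)(k-1)}{\lambda}\ln\frac1{1-\rho}+\frac e\lambda . \tag{1}
$$

Here $T$ is response time and SFS-$k$ is ServerFilling-SRPT. They deduce that the policy is asymptotically optimal as $\rho\to1$ if the job size $S$ satisfies $E[S^2(\log S)^+]<\infty$ [5, Theorem 4.2].

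### 1.2 The challenges in the existing proof

The proof in [5] studies the work $W_r$ held by jobs of remaining size at most $r$. The WINE identity expresses the number of jobs as an integral of $W_r$ over $r$. A work decomposition law then splits the excess of $E[W_r]$ into a waste term and a recycling term.

The waste term is the hard one. Its natural bound at a single $r$ is not integrable, so the thresholds are grouped into intervals of geometrically decreasing spare capacity, a technique called MIAOW. The recycling term is a Palm expectation and needs its own argument. This raises a question:

> *Can the cost of departing from SRPT be bounded directly in each state, without splitting it by threshold?*

### 1.3 A simpler technique: a pairwise potential

We show that it can. Our potential is a sum over pairs of jobs. Its drift shows that serving a job of remaining size $x$ has a cost for each smaller job present, and a one-line inequality bounds that cost in terms of $x$ alone. There are at most $k-1$ smaller jobs. Adding up the cost over each job's lifetime gives the logarithm in (1).

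| Step | Proof in [5] | This proof |
|---|---|---|
| Expressing the gap | WINE and work decomposition | One drift computation |
| Bounding the gap | MIAOW and a Palm bound on recycling | One tangent-line inequality |
| Growth of $E[T^{\text{SRPT-1}}]$ | Cited from [12] | One integral |
| Condition for optimality | $E[S^2(\log S)^+]<\infty$ | $E[S^2]<\infty$ |

### 1.4 A generalization: DivisorFilling-SRPT

Both theorems of [5] are also stated for DivisorFilling-SRPT, which only requires the server needs to divide $k$. We prove its heavy-traffic optimality under finite variance as well.

Inequality (1) needs a correction for this policy. As defined in [5], it may serve nothing when few jobs are present, and (1) can then fail at low load (Appendix A.3). The calculation in [5] in fact gives the additive term $e(k-1)/\lambda$ rather than $e/\lambda$. For the policy as defined, we prove this corrected bound at all loads, and (1) itself for $\rho\ge1/3$. After a small change to its behavior with fewer than $k$ jobs, we prove (1) at all loads.

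### 1.5 Summary of contributions and outline

- Section 3 defines the model and isolates the properties of the policy that we use.
- Section 4 proves the response time bound and, for finite-variance sizes, heavy-traffic optimality.
- Appendix A treats DivisorFilling-SRPT.

We use no lemma of [5] without proof. We do not treat its extension to unknown job sizes.

## 2 Prior work

### 2.1 Single-server-job models

Schrage [9] proved that on one preemptive server, for every arrival sequence, SRPT minimizes the number of jobs present at every time. This is the only scheduling result we quote without proof. Schrage and Miller [10] computed SRPT's mean response time in the M/G/1, and Lin, Wierman and Zwart [8] studied its growth in heavy traffic.

Heavy-traffic optimality in the M/G/$k$ was proved, under conditions on the size distribution, for SRPT in [4] and for Gittins in [12]. The latter paper introduced WINE and the work decomposition law used in [5]. With these tools, Scully [11] bounded the M/G/$k$ gap by about $\frac{3.775(k-1)}{\lambda}\ln\frac1{1-\rho}$. Hong and Scully [6] extended the method to renewal arrivals and setup times, and sketched an MSJ version.

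### 2.2 Multiserver-job model

The ServerFilling and DivisorFilling packing rules are due to Grosof, Harchol-Balter and Scheller-Wolf [3]. Our Lemmas 3.1 and A.1 are condensed versions of the packing arguments in [3, 5]. Xie et al. [14] recently obtained heavy-traffic optimality in the generalized switch with a different policy, under boundedness, independence and resource pooling assumptions.

### 2.3 Drift and potential methods

Drift arguments are standard in queueing [1], and tailored test functions have been used for M/G/$k$ lower bounds [13]. Potentials also appear in the worst-case analysis of SRPT [2].

Our potential combines two ideas from [5, 12]: the weight $r^{-2}$ of WINE, and the test function $W_r^2$ behind work decomposition. Up to a sum of single-job terms, it is the relative value function of the M/G/1 under SRPT, which Hyytiä, Penttinen and Aalto [7] studied for dispatching. Our contribution is to bound its drift state by state, which removes the need to estimate waste and recycling separately.

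## 3 Setting

### 3.1 Multiserver-job model

Jobs arrive at $k$ servers in a Poisson process of rate $\lambda$. Their server needs and durations are i.i.d. copies of a pair $(K,D)$, whose components may be dependent, and are known on arrival. A job's *size* is $S=KD/k>0$. Preemption is free, and policies do not see future arrivals. We assume $\rho=\lambda E[S]<1$ and write

$$
\bar F(x)=P(S>x),\qquad \rho^A_r=\lambda E[S\mathbf 1\{S\le r\}],\qquad L=\ln\frac1{1-\rho}.
$$

At a given time, let $x_1\le\dots\le x_N$ be the remaining sizes of the $N$ jobs present. Let $b_i$ be the service rate of job $i$, which is its server need divided by $k$ if it is in service, and $0$ otherwise. Let $B=\sum_i b_i\le1$. The SRPT-1 system has the same arrivals and sizes, and $b_1=1$ whenever $N\ge1$.

All systems start empty. For a nonnegative process $X$, define the long-run average

$$
\langle X\rangle=\limsup_{t\to\infty}\frac1t\,E\int_0^tX(u)\,du .
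$$

Following Little's law, mean response time is $E[T]=\langle N\rangle/\lambda$. For SRPT-1, which is regenerative, this is the steady-state mean. For any policy under which $N(t)$ converges in distribution, it is at least the steady-state mean, by Fatou's lemma. Our upper bounds therefore apply in steady state, and we need not assume stability.

### 3.2 ServerFilling-SRPT

In the *power-of-two setting*, $k$ and all server needs are powers of two. If the jobs present need fewer than $k$ servers in total, ServerFilling-SRPT serves them all. Otherwise it takes the shortest prefix $M$ of the list $1,\dots,N$ whose total need is at least $k$. It places the jobs of $M$ in decreasing order of need until the next one does not fit.

We use three properties of a policy:

- **(P1)** Only the $k$ smallest jobs are served: $b_i=0$ for $i>k$.
- **(P2)** If $N\ge k$, then $B=1$.
- **(P3)** If $N<k$, then $B\ge N/k$.

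The first two express the "relevant work efficiency" of [5]. The third matters only at low load.

**Lemma 3.1.** *In the power-of-two setting, ServerFilling-SRPT satisfies (P1)–(P3).*

*Proof.* Every need is at least $1$, so $|M|\le k$, giving (P1). During placement, the next job's need divides $k$ and every need already placed. It therefore divides the number of free servers, so the job fits unless no server is free. Hence either all servers are busy or all jobs are in service, which gives (P2) and (P3). ∎

In the *divisible setting*, all needs divide $k$. Appendix A shows that DivisorFilling-SRPT then satisfies (P1) and (P2), and that a padded version also satisfies (P3).

## 4 ServerFilling-SRPT: Asymptotically Optimal Mean Response Time

### 4.1 Summary of results and proofs

**Theorem 4.1.** *For every size distribution and load $\rho<1$, a policy $\pi$ satisfying (P1) and (P2) has*

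$$
E[T^\pi]-E[T^{\text{SRPT-1}}]\le\frac{k-1}{\lambda}\,(L+1). \tag{2}
$$

*If $\pi$ also satisfies (P3), then*

$$
E[T^\pi]-E[T^{\text{SRPT-1}}]\le\frac{k-1}{\lambda}\bigl(L+\min\{1,2\rho\}\bigr)\le\frac{3(k-1)}{\lambda}\,L. \tag{3}
$$

Since $3<e+1$, Lemma 3.1 and (3) give (1) for ServerFilling-SRPT at every load.

In the heavy-traffic limit, $k$ and the law of $(K,D)$ stay fixed while $\lambda\uparrow1/E[S]$. Let $E[T^{\text{OPT-}k}]$ be the infimum of mean response time over all MSJ policies.

**Theorem 4.2.** *If $E[S^2]<\infty$ and the MSJ policy $\pi$ satisfies (P1) and (P2), then*

$$
\lim_{\rho\to1}\frac{E[T^\pi]}{E[T^{\text{SRPT-1}}]}=\lim_{\rho\to1}\frac{E[T^\pi]}{E[T^{\text{OPT-}k}]}=1 .
$$

*This applies to ServerFilling-SRPT in the power-of-two setting and to DivisorFilling-SRPT in the divisible setting.*

Both proofs are in Section 4.3.

### 4.2 The pairwise potential

For motivation, suppose no more jobs will arrive. Under SRPT-1, job $i$ delays each later job by $x_i$, so the total waiting time is $\sum_{i<j}x_i$. Serving job $i$ instead of job $1$ slows the decrease of this sum by $i-1$, that is, by one for each smaller job.

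To account for arrivals, we weight each pair according to its larger job. Define

$$
a(r)=\frac1{1-\rho^A_r},\qquad
\phi(x)=x\int_x^\infty\frac{a(r)}{r^2}\,dr,\qquad
\Phi=\sum_{i<j}x_i\,\phi(x_j).
$$

Because $a$ is nondecreasing, $1\le a(x)\le\phi(x)\le1/(1-\rho)$. The right derivative of $\phi$ is

$$
\phi'(x)=\frac{\phi(x)-a(x)}{x}\ge0,
$$

and it is the two-sided derivative except at the countably many jumps of $a$. A pair of jobs with remaining sizes $x$ and $y$, in either order, contributes

$$
g(x,y)=xy\int_{\max\{x,y\}}^\infty\frac{a(r)}{r^2}\,dr
$$

to $\Phi$. The proof rests on one fact about arrivals and one about service.

**Lemma 4.3.** *For $0<y\le x$,*

$$
\lambda E[g(x,S)]=\phi(x)-1, \tag{4}
$$

$$
\phi(y)-y\phi'(x)\le a(x). \tag{5}
$$

*Proof.* By Tonelli's theorem and the identity $\rho^A_r\,a(r)=a(r)-1$,

$$
\lambda E[g(x,S)]=x\int_x^\infty\frac{\rho^A_r\,a(r)}{r^2}\,dr=\phi(x)-1 .
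$$

Since $a$ is nondecreasing,

$$
\phi(y)-y\phi'(x)=y\int_y^x\frac{a(r)}{r^2}\,dr+\frac yx\,a(x)\le\Bigl(1-\frac yx\Bigr)a(x)+\frac yx\,a(x)=a(x). \qquad ∎
$$

Inequality (5) says that $\phi(y)$ lies below the tangent to $\phi$ at $x$, whose intercept is $a(x)$. It replaces both MIAOW and the recycling bound.

### 4.3 Proof of main results

We first compute the drift of $\Phi$. Define

$$
R=\sum_i b_i\phi(x_i)+(1-B)\sum_j\phi(x_j)+\sum_i b_i\sum_{j<i}\bigl(\phi(x_j)-x_j\phi'(x_i)\bigr). \tag{6}
$$

The second term is the cost of idle capacity, and the third is the cost of serving out of order. Both vanish under SRPT-1.

**Lemma 4.4 (Drift).** *Under any MSJ policy or SRPT-1, if $\tau$ is a finite stopping time with $E\int_0^\tau N\,dt<\infty$, then*

$$
E[\Phi(\tau)]=E\int_0^\tau(R-N)\,dt .
$$

*In particular, $\langle N\rangle\le\langle R\rangle$.*

*Proof.* An arrival of size $s$ increases $\Phi$ by $\sum_j g(x_j,s)$. By (4) and the compensation formula for Poisson arrivals, the expected total increase up to $\tau$ is $E\int_0^\tau U\,dt$, where

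$$
U=\sum_j\phi(x_j)-N .
$$

The function $g$ is Lipschitz and tends to $0$ as either argument does. So between arrivals $\Phi$ is absolutely continuous, including at completions. It decreases at rate

$$
V=\sum_i b_i\Bigl(\sum_{j>i}\phi(x_j)+\sum_{j<i}x_j\phi'(x_i)\Bigr).
$$

Ties and corners of $\phi$ do not affect this formula: at almost every time, tied jobs have equal rates and a job at a corner has rate zero.

Both $U$ and $V$ lie in $[0,N/(1-\rho)]$, so $E[\Phi(\tau)]=E\int_0^\tau(U-V)\,dt$. Substituting

$$
\sum_j\phi(x_j)=(1-B)\sum_j\phi(x_j)+\sum_i b_i\sum_j\phi(x_j)
$$

into $U$ gives $U-V=R-N$. For the last claim, take $\tau$ deterministic and use $\Phi\ge0$. ∎

To average $R$, we need two bookkeeping facts. In a stationary system they are familiar equalities. We prove the inequalities we need directly.

**Lemma 4.5 (Averages).**

*(a) Under any policy, for bounded measurable $f\ge0$,*

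$$
\Bigl\langle\sum_i b_if(x_i)\Bigr\rangle\le\lambda\int_0^\infty\bar F(x)f(x)\,dx .
$$

*In particular, $\langle B\rangle\le\rho$.*

*(b) Under (P2), $\langle1-B\rangle\le1-\rho$.*

*Proof.* (a) Over its whole service, a job of size $s$ contributes $\int_0^sf$ to the time integral of $\sum_i b_if(x_i)$. On average $\lambda t$ jobs arrive by time $t$, and $E\int_0^Sf=\int_0^\infty\bar Ff$.

(b) Let $A(t)$ be the sum, and $S_{\max}(t)$ the maximum, of the sizes that arrive by time $t$. The unused capacity is

$$
I(t)=\int_0^t(1-B)\,du=t-A(t)+\sum_i x_i(t).
$$

It grows only while $N<k$, so $I(t)\le\sup_{u\le t}(u-A(u))+(k-1)S_{\max}(t)$. By the strong law, almost surely $A(t)/t\to\rho$, and hence $S_{\max}(t)/t\to0$. Thus $\limsup I(t)/t\le1-\rho$. Since $I(t)/t\le1$, the reverse Fatou lemma gives the claim. ∎

The drift identity also evaluates the benchmark. The result is a form of the Schrage–Miller formula [10].

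**Lemma 4.6.** $E[T^{\text{SRPT-1}}]=\int_0^\infty\bar F(x)\phi(x)\,dx$.

*Proof.* Under SRPT-1, $R=\sum_i b_i\phi(x_i)$ is bounded, so $\langle N\rangle<\infty$ by Lemma 4.4. Let $\tau$ be the end of the first busy period. Then $E[\tau]<\infty$, $\Phi(\tau)=0$, and every job that arrives by $\tau$ is complete at $\tau$. Renewal-reward, Lemma 4.4 and Wald's identity give, in turn,

$$
\langle N\rangle\,E[\tau]=E\int_0^\tau N\,dt=E\int_0^\tau R\,dt=\lambda E[\tau]\int_0^\infty\bar F\phi . \qquad ∎
$$

We can now bound the gap.

**Proof of Theorem 4.1.** By (P1), a job in service has at most $k-1$ jobs before it. Applying (5) and $\phi\le1/(1-\rho)$ to (6) gives, in every state,

$$
R\le\sum_i b_i\phi(x_i)+\frac{(1-B)N}{1-\rho}+(k-1)\sum_i b_i\,a(x_i).
$$

Averaging with Lemmas 4.4, 4.5(a) and 4.6, we obtain

$$
\lambda\bigl(E[T^\pi]-E[T^{\text{SRPT-1}}]\bigr)\le\frac{\langle(1-B)N\rangle}{1-\rho}+(k-1)\,\lambda\int_0^\infty\bar F(x)a(x)\,dx . \tag{7}
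$$

Since $\rho^A_x\le\lambda E[\min\{S,x\}]=\lambda\int_0^x\bar F$,

$$
\lambda\int_0^\infty\bar F(x)a(x)\,dx\le\int_0^\infty\frac{\lambda\bar F(x)}{1-\lambda\int_0^x\bar F}\,dx=L .
$$

By (P2), $(1-B)N\le(k-1)(1-B)$. By Lemma 4.5(b), the first term on the right of (7) is therefore at most $k-1$. This proves (2).

Now assume (P3) as well. If $0<N<k$, then $1-B\le1-1/k$ and $N\le kB$. Otherwise $(1-B)N=0$. In both cases $(1-B)N\le(k-1)B$, so the same term is also at most $(k-1)\rho/(1-\rho)$. This proves (3), because

$$
\min\Bigl\{1,\frac{\rho}{1-\rho}\Bigr\}\le\min\{1,2\rho\}\le2L . \qquad ∎
$$

It remains to show that the benchmark grows faster than the gap.

**Proof of Theorem 4.2.** The pooled server can imitate any MSJ schedule, so Schrage's theorem gives

$$
E[T^{\text{SRPT-1}}]\le E[T^{\text{OPT-}k}]\le E[T^\pi].
$$

By (2), it suffices to show that $E[T^{\text{SRPT-1}}]/L\to\infty$.

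Fix $\varepsilon>0$. Since $E[S^2]<\infty$, we can choose $r_0\ge1$, independent of $\lambda$, with $E[S^2\mathbf 1\{S>r_0\}]\le\varepsilon E[S]$. For $r\ge r_0$,

$$
\frac1{a(r)}=1-\rho+\lambda E[S\mathbf 1\{S>r\}]\le1-\rho+\frac\varepsilon r .
$$

Let $c=\int_0^1x\bar F(x)\,dx>0$. Keeping only $x\le1$ in Lemma 4.6, and only $r\ge r_0$ in the definition of $\phi$, we get

$$
E[T^{\text{SRPT-1}}]\ge c\int_{r_0}^\infty\frac{dr}{r\bigl((1-\rho)r+\varepsilon\bigr)}=\frac c\varepsilon\ln\Bigl(1+\frac{\varepsilon}{(1-\rho)r_0}\Bigr).
$$

Hence $\liminf_{\rho\to1}E[T^{\text{SRPT-1}}]/L\ge c/\varepsilon$. Let $\varepsilon\to0$. ∎

## 5 Conclusion

The response time bound for ServerFilling-SRPT follows from the drift of one pairwise potential. Measured in mean number of jobs, serving out of order costs at most $(k-1)\ln\frac1{1-\rho}$, and idle capacity costs at most $k-1$. The same holds for any policy satisfying (P1) and (P2). For finite-variance sizes, both costs are negligible in heavy traffic.

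A natural next step is to find a similarly short argument for unknown job sizes.

## A DivisorFilling-SRPT

### A.1 Definition

Assume all needs divide $k$, and call a job of need $1$ a *unit job*. The procedure of [5, Appendix C] considers the set $M$ of the $k$ jobs of least remaining size, or all jobs if there are fewer. It applies the first case that holds.

1. **$M$ has at least $k/6$ unit jobs.** Place jobs in decreasing order of need while they fit. Then fill any free servers with unit jobs.

2. **$k$ has no prime factor above $3$.** Let $M_2$ be the jobs of even need and $M_3$ the other non-unit jobs. Choose $p\in\{2,3\}$ maximizing $p|M_p|$, with ties going to $2$. Recurse on $M_p$, with $k$ and all needs divided by $p$.

3. **The largest prime factor of $k$ is $p\ge5$.** Let $M_p$ be the jobs whose need is divisible by $p$. If $p|M_p|\ge k$, recurse on $M_p$ as in Case 2. Otherwise let $M'$ be the non-unit jobs outside $M_p$, whose needs all divide $k/p$. Run the procedure $p$ times with $k/p$ servers, each time on the jobs of $M'$ not yet selected.

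Only jobs of $M$ are served, so (P1) holds.

### A.2 DivisorFilling-SRPT fills all servers

**Lemma A.1.** *If all needs divide $k$ and $|M|=k$, the selected jobs have total need exactly $k$. Hence (P2) holds.*

*Proof.* We use strong induction on $k$. The base $k=1$ falls under Case 1.

*Case 1.* If all $k$ jobs fit, we are done. Otherwise let the first job that does not fit have need $k/q$, so that fewer than $k/q$ servers are free. We claim that at most $k/6$ are free. This is clear for $q\ge6$.

For $q\le5$, measure capacity in units of $k/60$. The needs already placed lie in $\{60,30,20,15,12\}$ and are at least $60/q$. We must show that the free capacity is at most $10$.

- If $q\le2$, it is $0$.
- If $q=3$, it is a multiple of $10$ below $20$.
- If $q=4$, it is a multiple of $5$ below $15$.
- If $q=5$, it is an integer below $12$. Were it $11$, the placed needs would sum to $49$. They would include one or three $15$s, leaving $34$ or $4$, and neither is a sum of terms from $\{12,20,30\}$.

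If any server is free, no unit job has yet been placed. The unit jobs therefore fill the remainder.

*Case 2.* We have $|M_2|+|M_3|>5k/6=k/2+k/3$. So the chosen $p$ has $|M_p|\ge k/p$, and induction applies.

*Case 3.* If $p|M_p|\ge k$, induction applies directly. Otherwise $|M'|>5k/6-k/p$. Each round selects at most $k/(2p)$ jobs, so the number left before any of the $p$ rounds exceeds

$$
\frac{5k}6-\frac kp-\frac{(p-1)k}{2p}=\frac k3-\frac k{2p}\ge\frac kp ,
$$

using $p\ge5$. By induction, each round fills its $k/p$ servers. ∎

Thus (2) and Theorem 4.2 hold for DivisorFilling-SRPT. At every load, (2) implies (1) with $e/\lambda$ replaced by $e(k-1)/\lambda$. For $\rho\ge1/3$ we have $eL\ge1$, so (2) implies (1) itself.

### A.3 Behavior with fewer than $k$ jobs

For the policy exactly as defined above, (1) can fail at low load. Take $k=24$, unit jobs only, and exponential sizes. With three or fewer jobs present, Case 2 applies and selects nothing. Jobs almost surely depart one at a time, so $N\ge3$ from the third arrival onward. Lemma 4.6 and $\phi\le1/(1-\rho)$ then give

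$$
\lambda\bigl(E[T]-E[T^{\text{SRPT-1}}]\bigr)\ge3-\frac{\rho}{1-\rho}.
$$

As $\rho\to0$, this lower bound tends to $3$, while $\lambda$ times the right side of (1) tends to $e<3$.

Padding removes the problem. When $N<k$, add $k-N$ fictitious unit jobs, run the procedure, and serve the real jobs it selects. By Lemma A.1 the selection occupies $k$ servers, of which at most $k-N$ hold fictitious jobs. Real jobs therefore occupy at least $N$ servers, which is (P3). So padded DivisorFilling-SRPT satisfies (3), and hence (1), at every load $\rho<1$.
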